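# Head–Tail Conflict Frees SSE-SAM from Saddles: A Sharp Step Size and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-tailed training is often combined with Sharpness-Aware Minimization (SAM). Stage-wise Saddle Escaping SAM (SSE-SAM) perturbs the head and tail losses separately, but divides both perturbations by the norm of the *total* gradient. At a critical point, the head and tail gradients usually cancel without vanishing, so these perturbations blow up. We ask what the singularity does to the algorithm, and find that it removes SAM's attraction to saddles. Under a nondegeneracy condition on the head–tail conflict, SSE-SAM escapes a strict saddle from almost every initialization whenever $\eta\lambda_{\max}<1$. This holds at constant radius, without noise, and with a possibly singular Hessian. The constant 1 is sharp: for every $\eta\lambda_{\max}\in(1,2)$, we construct a quadratic saddle that traps SSE-SAM in an orbit of period six. Near a nondegenerate minimizer, SSE-SAM converges linearly, with a bias of order $\sqrt\rho$ in the radius $\rho$. A cap that acts only finitely often makes these results global.

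## 1 Introduction

In long-tailed data, a few head classes supply most of the training loss. Rangwani et al. (2022) observed strong negative curvature in the losses of the remaining tail classes and proposed SAM (Foret et al. 2021) as a remedy. ImbSAM (Zhou et al. 2023) perturbs only the tail loss. SSE-SAM (Lyu et al. 2025) perturbs both losses in a first stage and only the tail loss in a second.

Lyu et al. analyze SAM and ImbSAM and identify their two stages with these methods. This leaves the behavior of SSE-SAM's own update open. The identification also gives little reason to expect escape, since SAM can be attracted to saddles (Kim et al. 2023; Compagnoni et al. 2023).

However, SSE-SAM differs from both methods in one respect. Its numerators are class gradients, while its denominator is the norm of their sum. This raises a question: *what does SSE-SAM do when head and tail cancel?*

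We show that the singularity keeps the total gradient away from zero. To leading order, the dynamics become a vector form of Heron's square-root iteration, which preserves the instability of a saddle. Our contributions are as follows:

- We prove almost sure escape from strict saddles for $\eta\lambda_{\max}<1$, and show that the constant cannot be increased. To our knowledge, this is the first such theorem for a deterministic, constant-radius SAM update normalized by the total gradient.
- We prove linear convergence near nondegenerate minimizers and find the leading term of the bias. Its order is $\sqrt\rho$, so neither stage reduces to SAM or ImbSAM.
- We prove that a capped two-stage algorithm converges, from almost every initialization, to a point near a local minimizer.

## 2 Related Work

### Long-tail Learning

Class-dependent forms of SAM include ImbSAM, SSE-SAM and Focal-SAM (Li et al. 2025). The escape analysis of Rangwani et al. uses the correlated negative curvature assumption of Daneshmand et al. (2018). That of Lyu et al. compares SAM with gradient descent on a quadratic model whose smallest eigenvalue is sufficiently negative. Our almost sure result needs neither assumption.

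### Smoothness Regularization Methods

On convex quadratics, SAM approaches a two-cycle (Bartlett et al. 2023; Wen et al. 2023). At constant radius it has a stationarity floor of order $\rho$ (Si and Yun 2023). Adly and Le (2026) extend this floor to other normalization exponents and remove it by clipping. The cap in Section 6 has the form of their rule. Their clipping is active near the limit, whereas ours becomes inactive.

### Escaping Saddle Points

Gradient descent almost surely avoids strict saddles, including non-isolated ones (Lee et al. 2016; Panageas and Piliouras 2017). Muşat and Boumal (2025, 2026) give general versions for other update maps and for varying step sizes. These results treat the saddle as a fixed point near which the update is close to linear. The SSE-SAM update is undefined at the saddle and can be unbounded near it. We must also exclude cycles and other nonconvergent motion.

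We borrow two classical techniques: limiting sequences for difference equations (Karakostas 1993), and invariant cones defined by quadratic forms (Lewowicz 1980).

### Notation

The losses $L_{\rm head},L_{\rm tail}:\mathbb R^d\to\mathbb R$ are $C^4$. We write $L=L_{\rm head}+L_{\rm tail}$, $g=\nabla L$ and $g_t=g(w_t)$. At a critical point $w^*$ of $L$, the Hessians are $H=H_{\rm head}+H_{\rm tail}$, and $H$ has extreme eigenvalues $\lambda_{\min},\lambda_{\max}$. The point is a *strict saddle* if $\lambda_{\min}<0$. Norms are Euclidean, and "null" refers to Lebesgue measure.

## 3 Preliminary

### SAM, ImbSAM and SSE-SAM

SAM evaluates the gradient at $w+\rho g/\|g\|$. ImbSAM evaluates the tail gradient at $w+\rho\nabla L_{\rm tail}/\|\nabla L_{\rm tail}\|$. Both perturbations have length $\rho$.

We study the full-batch form of Algorithm 1 of Lyu et al. Write its radii as $\rho_j=\rho a_j$ for $j\in\{\rm head,tail\}$, with fixed $a_j\ge0$ not both zero. The update is

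$$
w_{t+1}=T(w_t):=w_t-\eta\,\Phi(w_t,r_t),\qquad r_t=\frac{\rho}{\|g_t\|},\tag{1}
$$

where

$$
\Phi(w,r)=\sum_j\nabla L_j\big(w+ra_j\nabla L_j(w)\big).
$$

The second stage has $a_{\rm head}=0$. Until Section 6, a *run* is an orbit of either one of the two stages.

### Measuring Conflict and Escape

At a critical point, $\nabla L_{\rm head}=-\nabla L_{\rm tail}$. Define the *conflict vector*

$$
b:=\partial_r\Phi(w^*,0)=(a_{\rm tail}H_{\rm tail}-a_{\rm head}H_{\rm head})\nabla L_{\rm tail}(w^*).
$$

A run is *trapped* in a set $U$ if all its iterates $w_t$ and all its perturbed weights $w_t+r_ta_j\nabla L_j(w_t)$ lie in $U$. It *leaves* $U$ when one of them does not.

### Roadmap

Section 4 treats saddles, Section 5 treats minimizers, and Section 6 gives the global result. The appendix contains the proofs.

## 4 Analysis of SSE-SAM in Escaping Saddle Points

### Advantage: Almost Sure Escape at Constant Radius

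**Theorem 1.** *Let $w^*$ be a strict saddle with $Hb\ne0$, and let $\eta\lambda_{\max}<1$. There is a ball $U$ centered at $w^*$, independent of $\rho$, with the following properties.*

1. *For every $\rho>0$, the run from almost every initial point leaves $U$.*
2. *Suppose also that $b$ is not orthogonal to all negative eigenspaces of $H$. There are $c,C>0$ such that, for $\rho\le1/2$, every run with $0<\|g_0\|\le c\sqrt\rho$ leaves $U$ within $C\log(1/\rho)$ steps.*

Part 1 allows non-isolated saddles, and $b$ may be orthogonal to every negative eigenspace. In part 2, the time bound is uniform as $w_0\to w^*$, whereas the escape time of gradient descent diverges.

For quadratic losses, the iterates themselves leave a fixed ball (Appendix B.2). In general, the perturbed weights must be counted. Indeed, if both radii are positive and both losses are constant far away, every noncritical point close enough to $w^*$ is fixed.

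The condition $Hb\neq0$ is natural in classification.

**Proposition 2.** *Let $L_{\rm head},L_{\rm tail}$ be the softmax cross-entropy losses of two nonempty groups of classes, for a model with a free bias for each class. Suppose that, at a critical point, every vector in $\ker H$ leaves the predicted training probabilities unchanged to first order. Then $Hb\ne0$ for all but at most one ratio $\rho_{\rm head}:\rho_{\rm tail}$. If both initial radii are positive, it therefore holds in at least one stage.*

**Remark 3.** The condition cannot be dropped. Take $L=(x^2-y^2)/2$, class losses $L/2\pm\langle q,w\rangle$, and $a_j=2$. Then $b=0$, and (1) is exactly SAM. For $0<\eta<1$ it has the two-cycle $\pm(\eta\rho/(2-\eta),0)$. The Jacobian at both points is $\operatorname{diag}(1-\eta,2\eta-1)$, so the cycle attracts an open set. This is an instance of the trapping described by Kim et al. (2023).

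### Limitation: Periodic Traps at Larger Step Sizes

**Theorem 4.** *Fix $\eta$, the weights $a_j$, and $\lambda$ with $1<\eta\lambda<2$. There are quadratic losses on $\mathbb R^3$ with a nondegenerate strict saddle satisfying $Hb\ne0$ and $\lambda_{\max}=\lambda$, such that (1) has an attracting orbit of period six for every small $\rho$. A nonempty open set of runs is trapped within $O(\sqrt\rho)$ of the saddle.*

Gradient descent escapes the same saddle almost surely. The trap arises because oscillation along a positive eigendirection modulates the shared denominator, which then stabilizes the negative direction.

## 5 Analysis of SSE-SAM near Minimizers

### Advantage: Linear Convergence at Constant Radius

**Theorem 5.** *Let $w^*$ be a critical point with $H$ invertible, $b\ne0$ and $\eta\lambda_{\max}<1$. For small $\rho$, the map (1) has a fixed point*

$$
w_\rho=w^*-\sqrt{\rho/\|b\|}\;H^{-1}b+O(\rho),\qquad \|g(w_\rho)\|=\sqrt{\rho\|b\|}+O(\rho).\tag{2}
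$$

*There is a ball around $w^*$, independent of $\rho$, in which every trapped run converges linearly to $w_\rho$. If $H\succ0$, then $w_\rho$ attracts a neighborhood of itself.*

### Limitation: The Effective Radius Is $\sqrt\rho$

The nonzero perturbations at $w_\rho$ have length $\Theta(\sqrt\rho)$. In contrast, any nearby fixed point of SAM or ImbSAM has $\|g\|=O(\rho)$. Equal nominal radii therefore correspond to different orders of regularization.

One dimension explains both the square root and the threshold. With $H=\lambda>0$, $b<0$ and $g>0$, the leading terms of the update are

$$
g\mapsto(1-\eta\lambda)g+\eta\lambda\,\rho|b|/g .
$$

At $\eta\lambda=1/2$, this is Heron's iteration for $\sqrt{\rho|b|}$. The fixed point has multiplier $1-2\eta\lambda$, so it loses stability at half the usual step size.

## 6 Capped SSE-SAM

An iterate that lands extremely close to a critical point can be thrown far away. To prevent this, replace $r_t$ by $\min\{\rho/\|g_t\|,\bar r\}$, with $r_t=\bar r$ when $g_t=0$. Run the first stage for any prescribed finite number of steps, and the second stage thereafter.

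**Theorem 6.** *Suppose that $L$ has compact sublevel sets and $\eta\sup_w\lambda_{\max}(\nabla^2L(w))<1$. Suppose that every critical point is nondegenerate and has $b\ne0$ in both stages. For every bounded set of initial points, there are $\bar r,\rho_0>0$ such that, for $\rho<\rho_0$:*

1. *Every run uses the cap finitely often and converges linearly to a second-stage fixed point (2).*
2. *For almost every initial point, the corresponding $w^*$ is a local minimizer.*

## 7 Conclusion

The shared denominator gives SSE-SAM dynamics of its own. When head and tail conflict, it escapes saddles and settles near minimizers, neither of which constant-radius SAM guarantees. The price is a bias of order $\sqrt\rho$ and a step-size threshold of $1/\lambda_{\max}$.

## Appendix A: Limitations

We treat smooth, full-batch training without momentum, and saddles of the total loss. We make no claims about test accuracy. The neighborhood in Theorem 1 comes from a compactness argument and is not explicit. The endpoint $\eta\lambda_{\max}=1$ remains open. The global theorem uses the cap and nondegeneracy, while Theorem 1 needs neither.

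## Appendix B: Omitted Proofs

### B.1 Five Lemmas

Fix a critical point with $Hb\neq0$ and $\eta\lambda_{\max}<1$. Let $P_+,P_0,P_-$ project onto the positive, zero and negative eigenspaces of $H$, and put $P=P_++P_-$. Then $Pb\ne0$. For some $\gamma\in(0,1)$, the eigenvalues of $I-\eta H$ lie in $(0,1-\gamma]$ on the range of $P_+$ and in $[1+\gamma,\infty)$ on the range of $P_-$.

Call a run *$\omega$-confined* if $\|w_t-w^*\|\le\omega$ and $r_t\le\omega$ for all $t$. Since some $a_j\nabla L_j(w^*)$ is nonzero, a run trapped in a small enough ball is $\omega$-confined. Throughout, $\omega$ is small, and constants do not depend on $\omega$, $\rho$ or the run.

Put $n_t=\|g_t\|+r_t$. On a confined run, $n_t\le C\omega$ and $\Phi(w_t,r_t)=g_t+r_t(b+O(\omega))$. Hence $\|w_{t+1}-w_t\|\le Cn_t$, and

$$
g_{t+1}=(I-\eta\bar H_t)g_t-\eta r_tHb+O(\omega r_t),\tag{3}
$$

where $\bar H_t=H+O(\omega)$ is the average Hessian on $[w_t,w_{t+1}]$.

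We first show that confined runs eventually keep away from the singularity.

**Lemma 7.** *There are $c\in(0,1)$ and $\omega_0>0$ such that every $\omega_0$-confined run satisfies $\|g_t\|>c\sqrt\rho$ for all large $t$. The same holds for capped runs with $\bar r\ge\sqrt\rho/c$.*

*Proof.* **Case 1: $P_-b\ne0$.** Put $u_t=\|P_-g_t\|$ and $z_t=\|(I-P_-)g_t\|$. Suppose that $\|g_t\|\le c\sqrt\rho$ at some time. Then $r_t\ge\sqrt\rho/c$, and (3) gives

$$
g_{t+1}=-\eta r_t\big(Hb+O(\omega+c^2)\big).
$$

For small $c,\omega$, the following inequalities therefore hold at time $t+1$, with $\kappa,c_1>0$ independent of $c$:

$$
u\ge\kappa z,\qquad u\ge c_1\sqrt\rho/c .
$$

Whenever they hold, $r\le\rho/u\le(c/c_1)^2u$. The next values then satisfy

$$
u^+\ge(1+\gamma/2)u,\qquad z^+\le z+C(\omega+c^2)u\le u^+/\kappa .
$$

So the inequalities persist, and $u$ grows geometrically. This contradicts confinement.

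**Case 2: $P_-b=0$.** Choose an eigenvalue $\lambda_0>0$ whose eigenspace is not orthogonal to $Hb$, and put $\theta_0=1-\eta\lambda_0\in(0,1)$. Fix $\vartheta\in(\theta_0,\sqrt{\theta_0})$.

Fix a terminal time $N$, and let $H_N=\nabla^2L(w_N)$. By continuity of spectral projectors, $H_N$ has a unit eigenvector $v$ with

$$
(I-\eta H_N)v=\theta v,\qquad\theta=\theta_0+O(\omega),\qquad-\eta\langle v,Hb\rangle\ge2\alpha,
$$

where $\alpha>0$ is a constant. Put $y_t=\langle v,g_t\rangle$. Let $f_t$ be the norm of the component of $g_t$ in the eigenspaces of $H_N$ with eigenvalues near $\lambda_0$ or larger. Let $s_t$ be the norm of the remaining component, and put $m_t=r_t+s_t$.

For $t<N$, replacing $\bar H_t$ by $H_N$ in (3) costs at most

$$
E_t=C\|g_t\|\min\Big\{\omega,\sum_{i=t}^{N-1}n_i\Big\}.
$$

The spectral gap of $H$ below $\lambda_0$ gives a constant $\gamma'>0$ such that

$$
\begin{aligned}
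y_{t+1}-\theta y_t&\ge\alpha r_t-E_t,\\
s_{t+1}-\theta s_t&\ge\gamma's_t-Cr_t-E_t,\\
f_{t+1}&\le\vartheta f_t+Cm_t .
\end{aligned}
$$

Write $[x]=\sum_{t<N}\theta^{N-1-t}x_t$. Summing the first two inequalities with these weights gives

$$
[m]\le C\big(\|g_N\|+[E]+\theta^N\big).\tag{4}
$$

To bound $[E]$, set $F_t=\sum_{i\le t}\theta^{t-i}f_i$, so that $f_t\le F_t\le C\omega$. Exchanging sums and using $n_t\le F_t+m_t$, we obtain

$$
[E]\le C\omega[s]+C[nF]\le C\omega[m]+C[F^2].
$$

Both $\theta/\sqrt\theta$ and $\vartheta/\sqrt\theta$ are bounded by a constant less than 1. By Young's inequality, convolution with $(\theta^i)_{i\ge0}$ or $(\vartheta^i)_{i\ge0}$ is thus uniformly bounded in the norm $[x^2]^{1/2}$. Hence

$$
[F^2]\le C[f^2]\le C\big([m^2]+\theta^N\big)\le C\omega[m]+C\theta^N .
$$

For small $\omega$, (4) now gives $r_{N-1}\le[m]\le C\|g_N\|+C\vartheta^N$.

Along the run, $r_t$ is bounded away from zero because $g_t$ is bounded. So $r_{N-1}\le C\|g_N\|$ for large $N$. Since $I-\eta\bar H_t$ has a bounded inverse, (3) also gives $\|g_{N-1}\|\le C\|g_N\|$. Finally, $n_{N-1}\ge\sqrt\rho$ with or without the cap. Thus $\|g_N\|\ge\sqrt\rho/C$. ∎

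Rescaling (3) leads to the following recurrence.

**Lemma 8.** *Let $(G_t,R_t)_{t\in\mathbb Z}$ be bounded and satisfy*

$$
G_{t+1}=(I-\eta H)G_t-\eta R_tHb,\qquad R_t\|G_t\|=\kappa>0 .
$$

*Then $R_t$ is constant and $P(G_t+R_tb)=0$.*

*Proof.* Use an eigenbasis of $H$. The number $z=\|P_0G_t\|$ is constant. For $\lambda_i\ne0$, boundedness forces $G_{t,i}=-b_iA_i(t)$, where

$$
A_i(t)=
\begin{cases}
\sum_{k\ge0}\eta\lambda_i(1-\eta\lambda_i)^kR_{t-1-k},&\lambda_i>0,\\[2pt]
\sum_{k\ge0}\eta|\lambda_i|(1+\eta|\lambda_i|)^{-k-1}R_{t+k},&\lambda_i<0 .
\end{cases}
$$

Because $\eta\lambda_{\max}<1$, each $A_i$ is an average with positive weights. Moreover,

$$
\kappa^2/R_t^2=z^2+\sum_{\lambda_i\ne0}b_i^2A_i(t)^2.\tag{5}
$$

Let $m=\inf R_t>0$, $M=\sup R_t$ and $B=\|Pb\|$. Letting $R_t$ approach $M$ and $m$ in (5) gives

$$
z^2M^2+B^2m^2M^2\le\kappa^2\le z^2m^2+B^2m^2M^2 .
$$

Suppose that $m<M$. Then $z=0$ and $\kappa=BmM$. Passing to a pointwise limit of time shifts, we obtain a solution of (5) with values in $[m,M]$ and $R_0=M$. This forces $A_i(0)=m$ whenever $\lambda_ib_i\neq0$. Fix such an $i$.

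If $\lambda_i<0$, then $A_i(0)$ gives positive weight to $R_0=M$, a contradiction. If $\lambda_i>0$, then $R_t=m$ for all $t<0$, so $A_i(-1)=m$. But (5) with $R_{-1}=m$ forces $A_i(-1)=M$, again a contradiction. Hence $m=M$, and both claims follow. ∎

With $r=\rho/\|g(w)\|$, define the compact sets

$$
\mathcal D=\{w:\|w-w^*\|\le\omega,\ \rho\le\omega\|g(w)\|\},\qquad
\mathcal G=\{w\in\mathcal D:\|P(g+rb)\|\le\delta\|g\|\}.
$$

**Lemma 9.** *For every $\delta>0$ and all sufficiently small $\omega$, independently of $\rho$, every $\omega$-confined run eventually stays in $\mathcal G$.*

*Proof.* By Lemma 7, eventually $r_t\le\sqrt\rho/c$. Let $u,z,s$ be the norms of $P_-g,P_0g,P_+g$. From then on, (3) gives

$$
(u-s-z)_{t+1}\ge(1+\gamma/2)(u-s-z)_t-C\sqrt\rho .
$$

Boundedness implies $u\le s+z+C\sqrt\rho$. Using this in (3) gives

$$
(s-z)_{t+1}\le(1-\gamma/2)(s-z)_t+C\sqrt\rho .
$$

Consequently, for all large $t$,

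$$
c\sqrt\rho\le\|g_t\|\le4\|P_0g_t\|+C\sqrt\rho.\tag{6}
$$

Suppose the lemma fails for some $\delta$. There are then $\omega_k\to0$ and $\omega_k$-confined runs, with radii $\rho_k$, that lie outside $\mathcal G$ infinitely often. In the $k$th run, choose such a time $t_k$ with (6) valid from time $t_k-k$ onward. Define

$$
(G^k_t,R^k_t)=\frac{(g_{t_k+t},\,r_{t_k+t})}{\|g_{t_k}\|},\qquad\kappa_k=\frac{\rho_k}{\|g_{t_k}\|^2}\le c^{-2}.
$$

We have $R^k_t\le\sqrt{\kappa_k}/c$. Applying (3) forward and backward bounds $G^k_t$ for each fixed $t$. A subsequence therefore converges pointwise to a solution of the recurrence in Lemma 8, with $\kappa\ge0$ and $\|P(G_0+R_0b)\|\ge\delta$.

In the limit, $P_0G_t$ is constant, so (6) shows that $G_t$ is bounded. If $\kappa>0$, this contradicts Lemma 8. If $\kappa=0$, then $R_t=0$, and boundedness in both time directions forces $PG_t=0$. This is also a contradiction. ∎

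On $\mathcal G$, the instability of the saddle survives.

**Lemma 10.** *Let $Q(\xi)=\xi^\top H\xi$. There are $\nu,\beta,c'>0$ such that the following holds for small $\omega,\delta$, with $\Psi(\xi)=-Q(\xi)-\nu\|P_0\xi\|^2$. For all $w,w'\in\mathcal G$, the differences $\xi=w'-w$ and $\xi^+=T(w')-T(w)$ satisfy*

$$
\Psi(\xi^+)\ge(1+\beta)\Psi(\xi).
$$

*If $H$ is invertible, then also $Q(\xi^+)\le Q(\xi)-c'\|\xi\|^2$.*

*Proof.* Use primes for values at $w'$, and put

$$
q=\frac{\rho}{\|g\|\|g'\|}=\frac{r+r'}{\|g\|+\|g'\|}.
$$

On $\mathcal G$ we have $r\|Pb\|\le(1+\delta)\|g\|$, so $q\le(1+\delta)/\|Pb\|$. Since $g'-g=H\xi+O(\omega\|\xi\|)$, the definition of $\mathcal G$ gives

$$
r'-r=-q\,\frac{\langle g+g',g'-g\rangle}{\|g\|+\|g'\|}=q^2b^\top H\xi+O(\omega+\delta)\|\xi\|.
$$

Expanding $\Phi$, we obtain

$$
\xi^+=J\xi+O(\omega+\delta)\|\xi\|,\qquad J=I-\eta(I+\tau bb^\top)H,\tag{7}
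$$

where $\tau=\min\{q^2,\|Pb\|^{-2}\}$.

Let $\zeta=H\xi$, $S=I+\tau(Pb)(Pb)^\top$ and $\Lambda=\max\{\lambda_{\max},0\}$. Then $I\preceq S\preceq2I$, so $SHS\preceq2\Lambda S$. With $c_2=2\eta(1-\eta\Lambda)>0$,

$$
Q(J\xi)-Q(\xi)=-2\eta\zeta^\top S\zeta+\eta^2\zeta^\top SHS\zeta\le-c_2\|\zeta\|^2 .
$$

Together with (7), this proves the claim for invertible $H$.

In general, $\|P_0J\xi\|\le\|P_0\xi\|+C\|\zeta\|$. Therefore

$$
\Psi(J\xi)-(1+\beta)\Psi(\xi)\ge c_2\|\zeta\|^2+\beta Q(\xi)-\nu C^2(1+2/\beta)\|\zeta\|^2+\tfrac{\nu\beta}{2}\|P_0\xi\|^2 .
$$

Since $|Q(\xi)|\le C\|\zeta\|^2$, choosing first $\beta$ and then $\nu$ small makes the right side positive definite in $\xi$. It then absorbs the error in (7). ∎

**Lemma 11.** *For small $\omega$ and every $\rho$, preimages of null sets under $T|_{\mathcal D}$ are null.*

*Proof.* By the inverse function theorem, it suffices to show that $\det DT\ne0$ almost everywhere. The matrix $A=I-\eta\partial_w\Phi$ is invertible, and the matrix determinant lemma gives

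$$
\det DT=\frac{\chi\det A}{\|g\|^3},\qquad\chi=\|g\|^3+\rho\langle g,h(w,r)\rangle,\qquad h=\eta\nabla^2L\,A^{-1}\partial_r\Phi .
$$

Here $h$ is $C^2$ and equals $h_0+O(\omega)$, where $h_0=\eta H(I-\eta H)^{-1}b\ne0$. Choose $e$ with $He=h_0$, and let $\partial$ denote the total derivative along $e$. Since $|\partial r|\le Cr/\|g\|$,

$$
\partial\chi=O(\|g\|^2)+\rho\big(\|h_0\|^2+O(\omega)\big).
$$

At a point where $\partial\chi=0$, it follows that $\rho\le C\|g\|^2$. There $\partial r=O(1)$ and $\partial^2r=O(1/\|g\|)$, so

$$
\partial^2\chi\ge3\|g\|\|\partial g\|^2-C\|g\|^2>0 .
$$

The zeros of $\chi$ are thus isolated on every line parallel to $e$. Fubini's theorem finishes the proof. ∎

### B.2 Proof of Theorem 1

Choose $\delta$ and then $\omega$ so that Lemmas 7–11 apply. Choose $U$ so that runs satisfy the confinement inequalities until they leave $U$.

Let $K$ be the closed set of points whose entire forward orbit lies in $\mathcal G$. For $w,w'\in K$, Lemma 10 and boundedness give $\Psi(w'-w)\le0$. But $\Psi(v_{\min})>0$ for an eigenvector $v_{\min}$ of $\lambda_{\min}$. Each line parallel to $v_{\min}$ therefore meets $K$ at most once, so $K$ is null.

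Every confined run reaches $K$ by Lemma 9. Its initial point thus lies in a null set by Lemma 11. The set $\{g=0\}$, where (1) is undefined, is null near $w^*$ because $H\neq0$. By Lemma 11 again, almost no run reaches it before leaving $U$. This proves part 1.

For part 2, Case 1 of Lemma 7 gives $\|g_t\|\ge(c_1/c)\sqrt\rho\,(1+\gamma/2)^{t-1}$ for $t\geq1$, until the run leaves. Since $g$ is bounded on $U$, the time bound follows. ∎

For quadratic losses,

$$
\Phi(w,r)=g(w)+r\big(b+M(w-w^*)\big),\qquad M=\sum_ja_jH_j^2.\tag{8}
$$

If $w_t$ and $w_{t+1}$ lie in a small enough ball, (8) already forces $r_t\le\omega$. This proves the claim about the iterates after Theorem 1.

### B.3 Proof of Proposition 2

Put $q=\nabla L_{\rm tail}(w^*)$. Raise all tail biases at unit speed. The derivative of each tail sample's loss is minus its predicted probability of belonging to a head class. This is strictly negative, so $q\ne0$. By hypothesis $q\perp\ker H$, and hence $H^2q\ne0$.

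If $Hb$ vanished for two nonproportional pairs $(a_{\rm head},a_{\rm tail})$, then $HH_{\rm head}q=HH_{\rm tail}q=0$. Adding these would give $H^2q=0$. ∎

### B.4 Proof of Theorem 4

**Step 1: a family of three-cycles.** For $u\in(0,1)$, define $p>0$ by

$$
p^{-2}=\frac{(1-u)(1+2u)(2+u)}{u(1+u)}=\frac2u+\frac2{1+u}-2u-1 .
$$

The map $u\mapsto p$ is an increasing diffeomorphism onto $(0,\infty)$. Put

$$
X_1=p\,\frac{1+2u}{u},\qquad X_2=p\,\frac{2+u}{1+u},\qquad X_3=p(1-u).
$$

Their elementary symmetric functions are

$$
e_1=\tfrac12(9p+p^{-1}),\qquad e_2=\tfrac12(9p^2+3),\qquad e_3=p .
$$

The cyclic differences $d_i=X_{i+1}-X_i$ are in the ratio $1:u:-(1+u)$. Substitution gives $d_{i+1}=d_i(1-1/(X_iX_{i+1}))$, so $s=1/X_i-d_i$ is independent of $i$. Summing gives $s=(3p+p^{-1})/2$.

Thus $(X_i)$ is a three-cycle of $X\mapsto X+1/X-s$. Its multiplier is

$$
\mu=\prod_i(1-X_i^{-2})=\frac{(e_1+e_3)^2-(1+e_2)^2}{e_3^2}=\frac{31-81p^2-3p^{-2}+p^{-4}}4 .
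$$

At $p_0=1/\sqrt3$ we have $s=\sqrt3$, $ds/dp=0$, $\mu=1$ and $d\mu/d(p^2)=-27$. For $p$ slightly larger, $\mu\in(0,1)$ and $ds/dp>0$.

Set $k=\sqrt{2-s}$ and $Y_i=X_i^{-1/2}$. Then $(Y_i)$ is a cycle, with the same multiplier, of

$$
f_k(Y)=\big((Y^{-1}-Y)^2+k^2\big)^{-1/2}.
$$

The sums $S=\sum_iY_i$ and $\Pi=\sum_{i<l}Y_iY_l$ satisfy

$$
S^2=3s+2\Pi,\qquad\Pi^2=\tfrac12(9+p^{-2})+2p^{-1/2}S .
$$

Differentiating at $p_0$ gives

$$
2\big(\Pi S-p^{-1/2}\big)\frac{dS}{dp}=-p^{-3}-p^{-3/2}S .
$$

Since $\Pi S\ge9Y_1Y_2Y_3=9p^{-1/2}$, we get $dS/dp<0$ at $p_0$. Meanwhile, $dk/dp$ tends to zero from below as $p\downarrow p_0$. Hence $dS/dk\to+\infty$. Fix $p>p_0$, with corresponding $k_0$, such that

$$
0<\mu<1,\qquad k_0S'(k_0)>S(k_0).
$$

Put $\beta=6k_0/S(k_0)$. Then $D:=6-\beta S'(k_0)<0$.

**Step 2: a slow unstable coordinate.** For small $\sigma>0$, consider the map

$$
Y^+=f_{(1+\sigma)k}(Y),\qquad k^+=(1+\sigma)^2k-\sigma\beta Y^+.\tag{9}
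$$

Its third iterate is smooth in $\sigma$ and has the form

$$
(Y,k)\mapsto\Big(f_k^{\circ3}(Y)+O(\sigma),\ k+\sigma\Big[6k-\beta\sum_{i=1}^3f_k^{\circ i}(Y)+O(\sigma)\Big]\Big).
$$

Divide the second fixed-point equation by $\sigma$. At $\sigma=0$, the resulting system has the solution $(Y_1,k_0)$, with Jacobian determinant $(\mu-1)D\ne0$. The implicit function theorem gives a fixed point for small $\sigma$.

Its multipliers satisfy $m_1=\mu+O(\sigma)$ and $(m_1-1)(m_2-1)=\sigma(\mu-1)D+O(\sigma^2)$. Hence $m_2=1+\sigma D+O(\sigma^2)$. Fix $\sigma$ so small that both lie in $(0,1)$. Then (9) has an attracting three-cycle.

**Step 3: the rescaled gradient map.** For $\delta>0$, consider

$$
G_1^+=-\delta G_1+\frac1{\|G\|},\qquad G_2^+=(1+\sigma)G_2-\frac{\sigma\delta\beta}{\|G\|}.\tag{10}
$$

Write $G=(\delta^{-1/2}Y,\delta^{1/2}k)$. The next point is $\delta^{1/2}(Z,\tilde k)$, where

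$$
N=\sqrt{Y^2+\delta^2k^2},\qquad Z=N^{-1}-Y,\qquad\tilde k=(1+\sigma)k-\sigma\delta\beta/N .
$$

With $\tilde N=(Z^2+\tilde k^2)^{1/2}$, two steps of (10) therefore act as

$$
(Y,k)\mapsto\big(\tilde N^{-1}-\delta^2Z,\ (1+\sigma)\tilde k-\sigma\beta/\tilde N\big).
$$

Near the cycle, this extends smoothly to $\delta=0$, where it equals (9). So (10) has a hyperbolic attracting orbit of period six for small $\delta$. Fix such a $\delta<\eta\lambda-1$.

**Step 4: the losses.** Define $H$ and $b$ by

$$
\eta H=\operatorname{diag}(1+\delta,\,-\sigma,\,\eta\lambda),\qquad b=-\big((1+\delta)^{-1},\,\delta\beta,\,0\big).
$$

Take quadratics with $\nabla L_{\rm tail}(0)=b=-\nabla L_{\rm head}(0)$ and

$$
H_{\rm tail}=\frac{a_{\rm head}H+I}{a_{\rm head}+a_{\rm tail}},\qquad H_{\rm head}=\frac{a_{\rm tail}H-I}{a_{\rm head}+a_{\rm tail}} .
$$

Their total Hessian is $H$, and their conflict vector is $b$. By (8), in the variable $G=Hw/\sqrt\rho$, the update (1) is exactly

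$$
G^+=(I-\eta H)G-\frac{\eta H\big(b+\sqrt\rho\,MH^{-1}G\big)}{\|G\|}.
$$

At $\rho=0$, this restricts to (10) on the plane $G_3=0$. The transverse multiplier is $1-\eta\lambda\in(-1,0)$. The attracting orbit therefore persists for small $\rho$. Near it, both $w_t$ and $r_t$ are $O(\sqrt\rho)$. ∎

### B.5 Proof of Theorem 5

The implicit function theorem solves $\Phi(w,r)=0$ by $w(r)=w^*-rH^{-1}b+O(r^2)$. Along this curve, $g=-rb+O(r^2)$. The remaining equation $r\|g(w(r))\|=\rho$ thus has a solution $r=\sqrt{\rho/\|b\|}+O(\rho)$. This proves (2) and shows that $w_\rho$ is interior to $\mathcal G$ for small $\rho$.

For a confined run, put $\xi_t=w_t-w_\rho$. Lemmas 9 and 10 give, for all large $t$,

$$
Q(\xi_{t+1})\le Q(\xi_t)-c'\|\xi_t\|^2 .
$$

Since $Q(\xi_t)$ is bounded, $\xi_t\to0$. Summing from $t$ onward gives $Q(\xi_t)\ge c'\|\xi_t\|^2$. Also $Q(\xi_{t+1})\le(1-c'/\|H\|)Q(\xi_t)$, so the convergence is linear.

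If $H\succ0$, the same inequality makes small $Q$-ellipsoids around $w_\rho$ invariant and attracted to $w_\rho$. ∎

### B.6 Proof of Theorem 6

Choose a regular value $\ell$ such that $\mathcal K=\{L\le\ell\}$ contains the initial set. The compact set $\mathcal K$ contains finitely many critical points, all interior. Choose $\omega$ so that the local results apply at each of them in both stages. We also require that the balls $B(w^*,\omega)$ are disjoint, lie in $\mathcal K$, and satisfy $\|g(w)\|\asymp\|w-w^*\|$.

Take $\bar r\ll\omega$, and call $B(w^*,\bar r)$ a *core*. Since $\nabla^2L\preceq I/\eta$,

$$
L(w_{t+1})\le L(w_t)-\tfrac\eta2\|g_t\|^2+\tfrac\eta2\|\Phi(w_t,r_t)-g_t\|^2 .
$$

For small $\rho$, we have $\|\Phi-g\|\le\|g\|/2$ on $\mathcal K$ outside the cores. A step from there has length at most $3\eta\|g\|/2$ and lowers $L$ by at least $3\eta\|g\|^2/8$. A step from a core ends within $C\bar r$ of its center. Thus $\mathcal K$ is invariant, and every run visits the cores infinitely often.

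Consider consecutive visits to the cores of $w^*$ and $w^{**}$, and suppose that the run exits $B(w^*,\omega)$ in between. The exiting step starts at distance at least $\omega/C$ from $w^*$, so it lowers $L$ by at least $\omega^2/C$. Therefore

$$
L(w^{**})\le L(w^*)+C\bar r^2-\omega^2/C<L(w^*).
$$

Without such an exit, $w^{**}=w^*$. Exits can therefore occur only finitely often, and the run is eventually $\omega$-confined at one critical point. By Lemma 7, the cap is eventually inactive. Appendix B.5 then gives part 1.

For part 2, each stage has null preimages of null sets in $\mathcal K$:

- Where the cap is active, the update agrees with a smooth map whose Jacobian $I-\eta\nabla^2L+O(\bar r)$ is invertible.
- Outside the balls $B(w^*,\omega)$, the Jacobian $I-\eta\nabla^2L+O(\rho)$ is invertible.
- On the remaining set, Lemma 11 applies.

If $w^*$ is a saddle, some iterate lies in the null set of initial points of confined, uncapped runs found in Appendix B.2. A countable union of preimages of these sets is null. Every other nondegenerate critical point is a local minimizer. ∎
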